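# No Multiplier Rule Can Outrun Negative Curvature: The Limits of Dual Control Beyond PI

Claude

*Autonomous unpublished manuscript*

## Abstract

A common design principle in constrained learning is to leave the primal optimizer alone and improve only the update of the Lagrange multipliers. Ramirez and Lacoste-Julien showed that the leading example, PI control, is equivalent to the Augmented Lagrangian method. We determine how much more any multiplier update can achieve. We construct quadratic problems on which every rule driven by constraint values, including nonlinear, time-varying and randomized rules, suffers exponential error growth once the primal step-size exceeds an explicit threshold. This holds even if the rule is told the objective and the solution. For primal gradient descent, the construction and a matching controller give the minimax number of iterations per constant-factor error reduction: $\Theta(\kappa+\chi\sqrt{\kappa\kappa_-})$. Here $\kappa$ and $\chi$ are the condition numbers of the objective and of the constraint Jacobian, and $\kappa_-$ measures negative curvature. Optimally tuned PI control needs $\Theta(\kappa+\chi^2\kappa_-)$. On ill-conditioned non-convex quadratics, the existing $\nu$PI controller is asymptotically within a factor $\sqrt2$ of every possible rule, and this factor tends to one as the negative curvature becomes small.

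## 1 Introduction

Lagrangian methods let a practitioner add constraints to a training pipeline without replacing its optimizer. The multipliers act as control inputs, and the constraint violations are the measured outputs. This view has produced PID controllers (Stooke et al., 2020) and the $\nu$PI controller (Sohrabi et al., 2024).

Ramirez and Lacoste-Julien (2025) proved that, for equality constraints, PI control generates the same primal iterates as gradient descent–ascent on the Augmented Lagrangian. With a large proportional gain and small step-sizes, it therefore converges locally to every strict regular minimizer. They also observed that large gains cause ill-conditioning. Two questions follow: ① how small must the primal step-size be, and ② would a better multiplier rule remove this restriction?

We answer both. The obstruction is a race. Gradient descent amplifies directions of negative curvature exponentially. A multiplier rule can cancel them only at the speed of polynomial approximation, because each measurement of the constraints adds one degree. The resulting worst-case costs are:

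| Multiplier rule | Iterations per constant-factor error reduction | Reference |
|---|---|---|
| Best PI controller (Augmented Lagrangian) | $\Theta(\kappa+\chi^2\kappa_-)$ | Proposition 1 |
| Best of all rules | $\Theta(\kappa+\chi\sqrt{\kappa\kappa_-})$ | Theorems 1 and 2 |

The optimal cost is thus, up to constants, the geometric mean of the cost of PI control and the cost $\kappa$ of unconstrained gradient descent. One moving average per constraint attains it. Theorem 3 locates the leading constant on quadratics to within $\sqrt2$.

**Scope.** We treat equality constraints and one primal step per measurement of the constraints. The lower bound covers linear primal optimizers, including momentum methods. The matching upper bounds are for gradient descent. All worst cases range over all dimensions.

## 2 Background

### 2.1 Constrained Optimization

We consider
$$\min_{x\in\mathbb R^d} f(x)\quad\text{subject to}\quad h(x)=Bx-b=0\in\mathbb R^n,$$
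with Lagrangian $\mathcal L(x,\mu)=f(x)+\mu^\top h(x)$. Fix $0\le\ell\le L$, $0<\alpha\le L$ and $\chi\ge1$. A problem is *admissible* if:

1. $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex;
2. $f$ is $\alpha$-strongly convex on the feasible set;
3. $I\preceq BB^\top\preceq\chi^2I$.

The last two conditions quantify second-order sufficiency and linear independence of the constraints. There is a unique solution $x^*$. We write
$$\kappa=L/\alpha,\qquad \kappa_-=1+\ell/\alpha .$$
Convex problems have $\kappa_-=1$, and general $L$-smooth problems have $\kappa_-=\kappa+1$.

### 2.2 Multiplier Rules

Unless stated otherwise, the primal update is
$$x_{t+1}=x_t-\eta\,\nabla_x\mathcal L(x_t,\mu_{t+1}),\qquad\eta>0.\tag{GD}$$

**Definition 1.** A *multiplier rule* chooses $\mu_{t+1}$ as an arbitrary measurable function of a random seed, the violations $h(x_0),\dots,h(x_t)$, the iterates $x_0,\dots,x_t$, the function $f$, the solution $x^*$ and the class parameters. It has no other access to $h$.

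Practical rules use much less. Our upper bounds use only the family
$$\mu_{t+1}=\omega\,h(x_t)+\sum_{s=0}^t\big(k_I+k_E\,\nu^{t-s}\big)h(x_s).\tag{1}$$
Taking $k_E=0$ gives PI control, that is, dual optimistic ascent with optimism $\omega$ and dual step-size $k_I$. Taking $\omega=0$ gives $\nu$PI. The full family is $\nu$PI applied to the Augmented Lagrangian with penalty $\omega$.

**Measuring speed.** Put $R_0=\|x_0-x^*\|+\|\nabla f(x^*)\|/L$. For a step-size and a rule, define
$$\mathrm{err}_T=\sup\frac{\mathbb E\|x_T-x^*\|}{R_0},\qquad \rho=\limsup_{T\to\infty}\mathrm{err}_T^{1/T},\qquad N=\frac1{1-\rho},$$
with $N=\infty$ if $\rho\ge1$. The supremum is over admissible problems and starting points with $R_0>0$. Let $N^\star$ be the infimum of $N$ over all step-sizes and rules, and $N_{\rm PI}$ the infimum over all step-sizes and PI gains.

### 2.3 Earlier Work

**Convex problems.** For strongly convex $f$, Alghunaim and Sayed (2020) give $N=O(\kappa\chi^2)$ for descent–ascent. Ozaslan et al. (2025) synthesize single-loop methods with $N=O(\kappa+\chi^2)$. General first-order methods need $\Omega(\chi\sqrt\kappa)$ matrix–vector products per constant-factor reduction, and Chebyshev inner loops attain this (Scaman et al., 2017; Salim et al., 2022). Song et al. (2024) remove the inner loop in the decentralized setting.

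**Non-convex problems.** Oracle lower bounds for approximate stationarity are linear in $\chi$ (Sun and Hong, 2019; Liu et al., 2025). Damped and extrapolated multipliers appear in Kong and Monteiro (2021) and Li et al. (2026). Centorrino et al. (2026) analyze PID multiplier flows. Liu and Hu (2026) find exact PI stability regions and discretization costs for one active constraint.

**Gain margins.** A linear time-invariant controller can stabilize the plant $1/(z-p)$, $p>1$, only over gain ratios below $((p+1)/(p-1))^2$ (Khargonekar and Tannenbaum, 1985). Wu et al. (2024) connect this theory to optimization. Applied to a scalar constraint of unknown scale, it gives $\eta\ell<2/(\chi-1)$ for linear time-invariant rules.

**Literature gaps.** The gain-margin argument does not apply to adaptive rules, and it ignores the coupling between feasible and infeasible directions. The oracle bounds do not restrict the primal step-size. Our bound covers all rules and replaces $\chi$ in the gain-margin formula by a quantity that can be arbitrarily larger. It exceeds the convex oracle bound by the factor $\sqrt{\kappa_-}$.

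## 3 The Limits of Multiplier Control

### 3.1 A Barrier for Every Rule

We state the barrier for any primal optimizer of the form
$$x_{t+1}=x_t-\sum_{s\le t}\eta_{t,s}\nabla_x\mathcal L(x_s,\mu_{s+1}),\tag{2}$$
with prescribed scalars $\eta_{t,s}$. Let $\pi_t(a)$ be its $t$-th iterate on the unconstrained scalar objective $ax^2/2$, started at $1$. For (GD), $\pi_t(a)=(1-\eta a)^t$. Define
$$K=\sqrt{1+(\chi^2-1)\frac{L+\ell}{\alpha+\ell}},\qquad\vartheta=\frac{K-1}{K+1}.$$

**Theorem 1 (Barrier).** *Let $\chi>1$, $T\ge1$ and $\varepsilon\in(0,1)$. There is a distribution over admissible quadratic problems with $O(T^3/\varepsilon)$ constraints, all sharing the same $f$, the same unit vector $x_0$, and $x^*=\nabla f(x^*)=0$, with the following property. For every optimizer (2) and every multiplier rule, with probability at least $1-\varepsilon$,*
$$\|x_T-x^*\|\ \ge\ \tfrac12\,|\pi_T(-\ell)|\,\vartheta^{T}.$$

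*Proof.* See Appendix A.1.

The construction gives each constraint a slack variable with curvature $L$. The slacks make the problem strongly convex on the feasible set and keep the Jacobian's condition number at $\chi$. The part of the Jacobian that acts on the unstable variables, however, has condition number $K$.

**Corollary 1 (Step-size and rate limits).** *Let $\chi>1$. Under (GD), every multiplier rule satisfies $\rho\ge(1+\eta\ell)\vartheta$. Its worst-case error therefore grows exponentially whenever*
$$\eta\ell>\frac2{K-1}.$$
*Moreover, for all $\chi\ge1$, and already on quadratic problems,*
$$N^\star\ \ge\ \max\Big\{\frac{\kappa+1}2,\ 1+\frac{\kappa_-(K-1)}2\Big\}\ \ge\ \frac{\kappa+\chi\sqrt{\kappa\kappa_-}}8 .$$

*Proof.* See Appendix A.2.

### 3.2 One Moving Average Attains the Barrier

**Theorem 2 (Matching global rate).** *Set*
$$\eta=\frac1{4L+2560\,\chi\sqrt{L(\ell+\alpha)}},\qquad a=\frac1{8\eta\chi^2},\qquad\nu=\frac1{1+160\,\eta(\ell+\alpha)},$$
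*and use (1) with $(\omega,k_I,k_E)=(2a,\,a,\,(2\nu-1)a)$. On every admissible problem and from every starting point,*
$$\|x_t-x^*\|\le\frac{C}{\eta\alpha}\Big(1-\frac{\eta\alpha}5\Big)^{t/2}R_0,\tag{3}$$
*where $C$ is an absolute constant. Consequently, $N^\star=\Theta(\kappa+\chi\sqrt{\kappa\kappa_-})$.*

*Proof.* See Appendix A.3.

Without the moving average, the dependence on $\chi$ is quadratic.

**Proposition 1 (The cost of PI control).** *$N_{\rm PI}=\Theta(\kappa+\chi^2\kappa_-)$. In particular, $N^\star=\Theta(\sqrt{\kappa N_{\rm PI}})$.*

*Proof.* See Appendices A.2 and A.3.

### 3.3 The Leading Constant

The constants in Theorem 2 are not optimized. On quadratic problems, which govern local convergence, the barrier is close to exact. Let $N^\star_{\rm quad}$ and $N^{\nu\rm PI}_{\rm quad}$ be the best values of $N$ over all rules and over $\nu$PI rules, with $f$ restricted to quadratics.

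**Theorem 3 ($\nu$PI is nearly optimal).** *Fix $0<\ell\le L$. As $\alpha\to0$ and $\chi\to\infty$,*
$$\sqrt{\ell^2+\ell L}-o(1)\ \le\ \frac{2\alpha}{\chi}N^\star_{\rm quad}\ \le\ \frac{2\alpha}{\chi}N^{\nu\rm PI}_{\rm quad}\ \le\ \ell+\sqrt{\ell L}+o(1).$$
*The ratio of the two outer constants is at most $\sqrt2$, and tends to $1$ as $\ell/L\to0$.*

*Proof.* See Appendix A.4.

## 4 Implications and Discussion

### 4.1 When PI Control Is Enough

PI control is optimal up to constants exactly when $\chi^2\kappa_-=O(\kappa)$. Otherwise it loses a factor of order $\chi\sqrt{\kappa_-/\kappa}$, and so does the equivalent Augmented Lagrangian iteration. For $\ell=L$, the two costs are $\kappa\chi^2$ and $\kappa\chi$.

Ramirez and Lacoste-Julien showed that adding optimism to the Augmented Lagrangian only changes the penalty coefficient. Adding a moving average changes the attainable rate. The gain persists locally for nonlinear constraints.

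**Corollary 2 (Nonlinear constraints).** *Let $f$ and $h$ be $C^2$ near a KKT pair $(x^*,\mu^*)$. Suppose the quadratic problem with Hessian $\nabla_x^2\mathcal L(x^*,\mu^*)$ and constraint matrix $\nabla h(x^*)$ is admissible. Then the iteration of Theorem 2 is locally stable at this pair, with spectral radius at most $(1-\eta\alpha/5)^{1/2}$.*

*Proof.* See Appendix A.3.

### 4.2 Momentum and Schedules

Let $\chi>1$. With heavy-ball momentum $\beta\in[0,1)$ and $\ell>0$, $\pi_t(-\ell)$ grows as the $t$-th power of the larger root of $z^2-(1+\beta+\eta\ell)z+\beta$. Theorem 1 then forces exponential growth once
$$\eta\ell>\frac{2(1-\beta\vartheta)}{K-1}.$$

Bounded schedules do not remove the barrier either. Let $\kappa\ge4$, $\eta_t\in[0,2/L]$ and $S=\sum_{t<T}\eta_t$. Theorem 1 gives $\mathrm{err}_T\ge\frac14e^{\ell S/2}\vartheta^T$. An unconstrained coordinate of curvature $\alpha$ gives $\mathrm{err}_T\ge e^{-2\alpha S}$. Their geometric mean, with weights proportional to $4\alpha$ and $\ell$, yields $\mathrm{err}_T\ge\frac14\vartheta^{4T/\kappa_-}$.

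### 4.3 Where the Barrier Stops

The number of constraints in Theorem 1 grows with the horizon. The theorem therefore does not bound the eventual rate of an adaptive rule on one fixed problem, where the rule may have time to learn $BB^\top$. It also does not cover rules that use the Jacobian directly, or coordinate-wise adaptive primal optimizers such as Adam.

## 5 Conclusion

Changing only the multiplier update can improve on the Augmented Lagrangian iteration. For gradient descent, the best attainable cost is, up to constants, the geometric mean of that iteration's cost and the unconstrained cost. A moving average achieves this, and no nonlinear or randomized rule improves its order in the worst case. The exact leading constant for fixed $\ell/L$ remains open, within the factor $\sqrt2$ of Theorem 3.

## Appendix A: Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

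The use of Chebyshev nodes follows Nemirovski (1992). The treatment of randomized rules is in the spirit of the block Krylov reduction of Chewi et al. (2023).

**Nodes and weights.** Put $\tau=(\alpha+\ell)/(L+\ell)\in(0,1]$, so that $\tau K^2=\chi^2-1+\tau$. Let $C_T$ be the degree-$T$ Chebyshev polynomial rescaled to $[\tau,\tau K^2]$. Let $\lambda_0<\dots<\lambda_T$ be its extremal points in that interval, with Lagrange basis polynomials $l_i$. Both $l_i(0)$ and $C_T(\lambda_i)=\pm1$ alternate in sign, so
$$\sum_i|l_i(0)|=|C_T(0)|=\tfrac12(\vartheta^T+\vartheta^{-T})\le\vartheta^{-T}.$$
Set $w_i=|l_i(0)|/|C_T(0)|$, so that $\sum_i w_i=1$. Interpolation and Cauchy–Schwarz give, for every real polynomial $P$ of degree at most $T$,
$$\Big(\sum_iw_iP(\lambda_i)^2\Big)^{1/2}\ge\vartheta^T|P(0)|.\tag{4}$$

**The problems.** Let $M=\lceil2T(T+1)/\varepsilon\rceil$ and $n=(T+1)M$. View $\mathbb R^n$ as $T+1$ blocks of size $M$, and set $\Lambda=\mathrm{diag}(\lambda_iI_M)$. Let $O$ be a Haar-distributed $n\times n$ orthogonal matrix. For $x=(y,z)\in\mathbb R^{2n}$, define
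$$f(x)=-\tfrac\ell2\|y\|^2+\tfrac L2\|z\|^2,\qquad h(x)=O\big(\Lambda^{1/2}y+\sqrt{1-\tau}\,z\big).$$
The eigenvalues of $BB^\top$ are $\lambda_i+1-\tau\in[1,\chi^2]$. On $\ker B$ we have $(1-\tau)\|z\|^2\ge\tau\|y\|^2$, that is, $\|z\|^2\ge\tau\|x\|^2$. There,
$$2f(x)=-\ell\|x\|^2+(L+\ell)\|z\|^2\ge\alpha\|x\|^2.$$
The problem is therefore admissible, with $x^*=\nabla f(x^*)=0$. Start from $z_0=0$ and the unit vector $y_0$ whose $i$-th block is $\sqrt{w_i}\,e_1$.

**Unobserved directions are random.** Condition on the rule's seed. Write $\hat h_t=O^\top h(x_t)$ and $\hat\mu_t=O^\top\mu_t$, and let
$$S_t=\mathrm{span}\{\hat h_0,\dots,\hat h_t,\hat\mu_1,\dots,\hat\mu_t\}.$$
The run depends on $O$ only through the successive products $O\hat h_0,\ O^\top\mu_1,\ O\hat h_1,\dots$, and the argument of each product is determined by the earlier products.

Given any initial segment of these products, $O$ is uniform among the orthogonal matrices consistent with them. This follows by induction: the uniform law on a coset of a stabilizer, conditioned on the image or preimage of one more vector, is uniform on a coset of the smaller stabilizer.

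Thus, given the past, $\hat\mu_{t+1}$ is a known vector of $S_t$ plus a known multiple of a uniform unit vector in $S_t^\perp$. That unit vector can be generated by projecting a fresh standard Gaussian vector onto $S_t^\perp$ and normalizing. We may therefore realize the run together with independent standard Gaussian vectors $g_1,\dots,g_T$ such that
$$\hat\mu_{t+1}\in S_t+\mathbb Rg_{t+1}.\tag{5}$$

**Removing the random directions.** Let $\Pi_i$ be the orthogonal projection of $\mathbb R^M$ onto the orthogonal complement of the $i$-th blocks of $g_1,\dots,g_T$. Then $\Pi=\mathrm{diag}(\Pi_i)$ commutes with $\Lambda$ and annihilates every $g_t$. By rotation invariance, $\mathbb E[1-\|\Pi_ie_1\|^2]=T/M$. Markov's inequality and a union bound give
$$\|\Pi_ie_1\|\ge\tfrac12\quad\text{for all }i,\tag{6}$$
except with probability at most $4T(T+1)/(3M)\le\varepsilon$.

**The remaining dynamics are polynomial.** Put $v=\Pi y_0$ and $\mathcal K_t=\{\Lambda^{1/2}Q(\Lambda)v:\deg Q\le t\}$, with $\mathcal K_{-1}=\{0\}$. With the convention $\hat\mu_0=0$, we claim that for $t\le T$,
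$$\Pi y_t=P_t(\Lambda)v,\qquad \Pi z_t\in\mathcal K_{t-1},\qquad\Pi\hat\mu_t\in\mathcal K_{t-1},$$
where $P_t$ is a random polynomial with $\deg P_t\le t$ and $P_t(0)=\pi_t(-\ell)$.

This holds at $t=0$. Suppose it holds up to time $t$. Then $\Pi\hat h_s\in\mathcal K_s$ for $s\le t$, so (5) gives $\Pi\hat\mu_{t+1}\in\mathcal K_t$. The two components of $\nabla_x\mathcal L(x_s,\mu_{s+1})$ are
$$-\ell y_s+\Lambda^{1/2}\hat\mu_{s+1}\qquad\text{and}\qquad Lz_s+\sqrt{1-\tau}\,\hat\mu_{s+1}.$$
After applying $\Pi$, the second lies in $\mathcal K_s$. The first equals $(-\ell P_s(\Lambda)+\Lambda Q_s(\Lambda))v$ for some $Q_s$ of degree at most $s$. Substituting into (2) gives the degree bounds at time $t+1$, together with
$$P_{t+1}(0)=P_t(0)+\ell\sum_{s\le t}\eta_{t,s}P_s(0).$$
This is the recursion for $\pi_{t+1}(-\ell)$, which proves the claim.

On the event (6), inequality (4) now yields
$$\|x_T\|^2\ge\|\Pi y_T\|^2=\sum_iw_iP_T(\lambda_i)^2\|\Pi_ie_1\|^2\ge\tfrac14\vartheta^{2T}\pi_T(-\ell)^2.\qquad\blacksquare$$

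### A.2 Lower Bounds on the Rate

**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon=1/2$ and average over $O$. This gives $\mathrm{err}_T\ge\frac14((1+\eta\ell)\vartheta)^T$, and hence $\rho\ge(1+\eta\ell)\vartheta$. For $\chi=1$ the last inequality is trivial.

In two dimensions, take the objective $a\xi_1^2/2$ with $a\in\{\alpha,L\}$ and the constraint $\xi_2=0$. The multiplier does not affect $\xi_1$, so $\rho\ge\max\{|1-\eta\alpha|,|1-\eta L|\}$. This gives $N\ge(\kappa+1)/2$ and, when $N<\infty$, $\eta\ge1/(\alpha N)$. Therefore
$$1-\frac1N\ge\vartheta\Big(1+\frac{\ell}{\alpha N}\Big),\qquad\text{that is,}\qquad N\ge1+\frac{\kappa_-(K-1)}2.\tag{7}$$
Both $\kappa$ and $\kappa_-$ are at most $2N$, so (7) gives $\kappa_-K\le4N$. The definition of $K$ gives $\kappa_-K\ge(\chi-1)\sqrt{\kappa\kappa_-}$. Together these imply $\kappa+\chi\sqrt{\kappa\kappa_-}\le8N$. $\blacksquare$

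**Proof of the lower bound in Proposition 1.** Take the scalar problem $f(x)=x-\ell x^2/2$, $h(x)=\sigma x$ with $\sigma\in\{1,\chi\}$, and start at $x_0=x^*=0$. With $p=1+\eta\ell$, the PI iterates satisfy
$$\sum_tx_tw^t=\frac{-\eta w}{(1-w)(1-pw)+\eta\sigma^2w\,(\omega(1-w)+k_I)}.$$
The denominator equals $(1-z_1w)(1-z_2w)$, where $z_1z_2=p-\eta\sigma^2\omega$. It shares no zero with the numerator, so $\rho^2\ge|p-\eta\sigma^2\omega|$. If $\rho<1$, then
$$(\chi^2-1)p=\chi^2(p-\eta\omega)-(p-\eta\chi^2\omega)\le(\chi^2+1)\rho.$$
Thus (7) holds with $\chi^2$ in place of $K$. As above, $\kappa+\chi^2\kappa_-\le6N$. $\blacksquare$

### A.3 Global Upper Bounds

We prove (3) in two cases. Case E is the rule of Theorem 2. Case PI is the rule
$$k_E=0,\qquad\omega=k_I=a=\frac1{8\eta\chi^2},\qquad\eta=\frac1{4L+2048\chi^2(\ell+\alpha)}.$$
Since (3) implies $N\le10/(\eta\alpha)$, this proves Theorem 2 and completes Proposition 1.

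We use the primal–dual metric of Condat (2013) and Vũ (2013). Combining a Lagrangian with an energy of successive differences follows Hong et al. (2017).

**Normalization.** Replace $f$, $h$ and $\mu$ by $\eta f$, $\sqrt{\eta a}\,h$ and $\sqrt{\eta/a}\,\mu$. This makes $\eta=a=1$, multiplies $\ell,\alpha,L$ by the original $\eta$, and preserves $R_0$. In the new units, put $\delta=\ell+\alpha\le2L$ and $s^2=1/(8\chi^2)$. Then $L\le\frac14$ and $s^2I\preceq BB^\top\preceq\frac18I$. The parameter choices give:

- in Case E, $\nu=1/(1+\gamma)$ with $\gamma=160\delta$, $\ s\ge4\gamma$ and $s^2\ge\gamma L$;
- in Case PI, $s^2\ge256\delta$.

Write $h_t=h(x_t)$. In Case E, $\mu_{t+1}=u_t+v_t$, where $u_{-1}=v_{-1}=h_{-1}=0$ and
$$u_t=u_{t-1}+2h_t-h_{t-1},\qquad(1+\gamma)v_t=v_{t-1}+2h_t-h_{t-1}.$$
In Case PI the recursion for $u$ is the same, and we set $v\equiv0$ and $\gamma=0$. Define
$$d=x_{t+1}-x_t,\quad p=u_{t+1}-u_t,\quad q=v_{t+1}-v_t,\quad y=\nabla f(x_{t+1})-\nabla f(x_t),$$
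and $\zeta=(d,p,q)$. A superscript $+$ advances time by one, and $\Delta$ is the forward difference. We have $p=h_t+2Bd$ and
$$\Delta d=-y-B^\top(p+q),\qquad\Delta p=B(2d^+-d).\tag{8}$$
In Case E we also have $\Delta q=\Delta p-\gamma q^+$.

**Step 1: energy of the differences.** Let $Q(\zeta)=\|\zeta\|^2-2\langle Bd,p+q\rangle$. Since $|\langle Bd,p+q\rangle|\le\frac14\|\zeta\|^2$, we have $\frac12\|\zeta\|^2\le Q(\zeta)\le\frac32\|\zeta\|^2$. By (8), the associated bilinear form satisfies
$$\begin{aligned}Q(\Delta\zeta,\zeta^+)&=\langle-y-B^\top(p^++q^+),d^+\rangle+\langle Bd^+,p^+\rangle+\langle Bd^+-\gamma q^+,q^+\rangle\\&=-\langle y,d^+\rangle-\gamma\|q^+\|^2.\end{aligned}$$
Hence $E=\frac12Q(\zeta)+\gamma\|q\|^2$ satisfies
$$\Delta E\le-\langle y,d\rangle-\langle y,\Delta d\rangle-\tfrac14\|\Delta d\|^2-\gamma\|q\|^2.$$
Cocoercivity of $\nabla f+\ell I$ gives
$$\|y\|^2\le(L-\ell)\langle y+\ell d,d\rangle+\ell^2\|d\|^2\le L\big(\langle y,d\rangle+2\ell\|d\|^2\big).$$
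Using $-\langle y,\Delta d\rangle\le2\|y\|^2+\frac18\|\Delta d\|^2$ and $L\le\frac14$, we obtain
$$\Delta E\le2\ell\|d\|^2-\tfrac1{2L}\|y\|^2-\tfrac18\|\Delta d\|^2-\gamma\|q\|^2.\tag{9}$$

**Step 2: descent of the Lagrangian.** Let $\phi=\mathcal L(\cdot,\mu_{t+1})$ and $F=\phi(x_t)-f(x^*)$. We have $\nabla\phi(x_t)=-d$ and $h_{t+1}=p-Bd$. Therefore
$$\Delta F\le-(1-\tfrac L2)\|d\|^2+\langle p+q,p-Bd\rangle\le-\tfrac12\|d\|^2+\tfrac32\|p\|^2+\tfrac54\|q\|^2.\tag{10}$$

**Step 3: size of the Lagrangian.** Let $\bar x$ be the projection of $x_t$ onto the feasible set, $D=\|x_t-\bar x\|$ and $r=\|\bar x-x^*\|$. Then $\|x_t-x^*\|^2=r^2+D^2$ and
$$D^2\le\frac{\|h_t\|^2}{s^2}\le\frac{3\|\zeta\|^2}{2s^2}.$$
Because $\phi=f$ on the feasible set,
$$f(x^*)+\tfrac\alpha2r^2\le\phi(\bar x)\le\phi(x_t)-\langle d,\bar x-x_t\rangle+\tfrac L2D^2.\tag{11}$$
Let $\theta=\alpha/(2\delta)$ and $x'=\bar x+\theta(x^*-\bar x)$. Weak convexity, and strong convexity on the feasible set, give respectively
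$$\begin{aligned}\phi(x')&\ge\phi(x_t)-\langle d,\bar x-x_t\rangle-\theta\|d\|r-\tfrac\ell2(D^2+\theta^2r^2),\\ \phi(x')&\le(1-\theta)\phi(\bar x)+\theta f(x^*)-\tfrac\alpha2\theta(1-\theta)r^2.\end{aligned}$$
Combine these with the upper bound in (11) and divide by $\theta$:
$$F\le\|d\|D+\|d\|r-\tfrac\alpha4r^2+\tfrac{2L\delta}\alpha D^2.$$
Now $\|d\|r-\alpha r^2/4\le\|d\|^2/\alpha$ and $\|d\|D\le5\|\zeta\|^2/(4s)$. Together with (11), this gives
$$\frac\alpha2r^2-\Big(\frac5{4s}+\frac{3L}{4s^2}\Big)\|\zeta\|^2\le F\le\Big(\frac1\alpha+\frac5{4s}+\frac{3L\delta}{\alpha s^2}\Big)\|\zeta\|^2.\tag{12}$$

**Step 4: a Lyapunov function.** In each case we construct $V$ with
$$\Delta V\le-\tfrac14\|\zeta\|^2,\qquad\tfrac\alpha3\|x_t-x^*\|^2\le V\le\tfrac5{4\alpha}\|\zeta\|^2.\tag{13}$$

*Case PI.* By (8), $s^2\|p\|^2\le2\|y\|^2+2\|\Delta d\|^2$. So (9) gives $\Delta E\le2\ell\|d\|^2-s^2\|p\|^2/16$. Take $V=F+32E/s^2$. The descent inequality follows from (10) and $s^2\ge256\delta$. Since $\frac14\|\zeta\|^2\le E\le\frac34\|\zeta\|^2$, (12) gives
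$$\tfrac\alpha2r^2+\tfrac6{s^2}\|\zeta\|^2\le V\le\big(1+\tfrac{26}{256}\big)\tfrac1\alpha\|\zeta\|^2.$$
As $6\|\zeta\|^2/s^2\ge4D^2$, this proves (13).

*Case E.* Let $J=(BB^\top)^{-1}B$, so that $JB^\top=I$ and $\|J\|\le1/s$. Define the cross term
$$G=\langle p-(1+\gamma)q,\,Jd\rangle.$$
We have $p^+-(1+\gamma)q^+=p-q$ and $Jd^+=Jd-Jy-(p+q)$. With Young's inequality and $\gamma\le s/4$, it follows that
$$\begin{aligned}\Delta G&=-\|p\|^2+\|q\|^2-\langle p-q,Jy\rangle+\gamma\langle q,Jd\rangle\\&\le-\tfrac12\|p\|^2+2\|q\|^2+\tfrac1{s^2}\|y\|^2+\tfrac1{32}\|d\|^2.\end{aligned}$$
Take $V=F+4G+10E/\gamma$. By (9) and (10),
$$\Delta V\le-\Big(\frac38-\frac{20\ell}\gamma\Big)\|d\|^2-\frac12\|p\|^2-\frac34\|q\|^2+\Big(\frac4{s^2}-\frac5{\gamma L}\Big)\|y\|^2\le-\frac14\|\zeta\|^2.$$
Since $\gamma\le s/4<0.09$, we have $4|G|\le3\|\zeta\|^2/(4\gamma)$ and $\frac14\|\zeta\|^2\le E\le\|\zeta\|^2$. Then (12) gives
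$$\tfrac\alpha2r^2+\tfrac{11}{16\gamma}\|\zeta\|^2\le V\le\big(1+\tfrac{15}{160}\big)\tfrac1\alpha\|\zeta\|^2.\tag{14}$$
As $\|\zeta\|^2/\gamma\ge\frac23LD^2\ge\frac23\alpha D^2$, this proves (13).

**Conclusion.** By (13), $V^+\le(1-\alpha/5)V$. The initialization gives $\|\zeta_0\|\le C'R_0$ for an absolute constant $C'$, since $\|h_0\|\le R_0$ and $\|\nabla f(x_0)\|\le R_0$. Undoing the normalization yields (3). $\blacksquare$

**Proof of Corollary 2.** In the state $(x,u,v)$, the Jacobian at $(x^*,\mu^*,0)$ equals the iteration matrix of the quadratic model. For that model, (13) and (14) hold from any initial state. Hence $x_t-x^*$ and $\zeta_t$ decay at the stated rate. In normalized units, $\gamma v_{t+1}=p-q$ and $B^\top(u_t+v_t)=-d-\nabla f(x_t)$, so the whole state converges at that rate. This bounds the spectral radius. $\blacksquare$

### A.4 Proof of Theorem 3

The lower bound is Corollary 1, because $\alpha\kappa_-K/\chi\to\sqrt{\ell(\ell+L)}$. The ratio of the constants is $(\sqrt\ell+\sqrt L)/\sqrt{\ell+L}$. It remains to prove the upper bound.

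**Parameters.** Let $\gamma=\ell+\sqrt{\ell L}$ and $\theta=\ell L/\gamma$. Then
$$\gamma-\theta-\ell=\frac{\ell\sqrt{\ell L}}\gamma>0,\qquad L-\theta=\frac{L\sqrt{\ell L}}\gamma>0,\qquad(\gamma-\theta-\ell)(L-\theta)=\theta^2.\tag{15}$$
Fix $\varepsilon\in(0,1)$ and set
$$\eta=\frac2{(1+\varepsilon)^2\gamma\chi},\quad k=(1+\varepsilon)^2\eta^2\gamma^2,\quad\nu=1-\eta\gamma,\quad z_0=1-\eta\theta,\quad r=(1-\varepsilon)\alpha,\quad\varrho=1-\eta r.$$
Note that $k\chi^2=4/(1+\varepsilon)^2$, and that $\eta,r\to0$ in the limit considered. All statements below hold once $\eta$ and $r$ are small enough in terms of $\ell,L,\varepsilon$.

Use (1) with $\omega=0$, $\eta k_I=k\theta/\gamma$ and $\eta k_E=k(1-\theta/\gamma)$. For a quadratic problem with Hessian $A$, define
$$c(z)=\frac{kz(z-z_0)}{(z-1)(z-\nu)},\qquad H(z)=(z-1)I+\eta A+c(z)B^\top B.$$
Here $c$ is $\eta$ times the transfer function of the rule. The iteration on $x$ and the two accumulators in (1) is affine. By a Schur complement, its characteristic polynomial is $((z-1)(z-\nu))^n\det H(z)$.

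We first bound $\|H(z)^{-1}\|$ at each point of the circle $|z|=\varrho$, uniformly over admissible $(A,B)$.

**Real points.** At $z=-\varrho$, we have $H\preceq(-1-\varrho+\eta L+c(-\varrho)\chi^2)I$. This scalar tends to $-2+2/(1+\varepsilon)^2<0$.

At $z=\varrho$, we have $c(\varrho)/\eta\to-\infty$, so $c(\varrho)\le-\eta L$. Split $x=x_\parallel+x_\perp$ along $\ker B$ and its orthogonal complement. Since $H(\varrho)$ is symmetric,
$$\langle H(\varrho)x,\,x_\parallel-x_\perp\rangle\ge\eta(\alpha-r)\|x_\parallel\|^2+\eta r\|x_\perp\|^2.$$
Both inverses are therefore uniformly bounded.

**Non-real points.** Put $p=1+\eta\ell$, $p'=1-\eta L$ and $S=((z-1)I+\eta A)^{-1}$, so that $\|S\|\le1/|\operatorname{Im}z|$. By the Woodbury identity, it suffices to bound the inverse of $W=c(z)^{-1}I+BSB^\top$. For a complex unit vector $v$, the spectral theorem gives
$$v^*Wv=\frac1{c(z)}+\sum_j\frac{\beta_j}{z-p_j},\qquad\beta_j\ge0,\quad\sum_j\beta_j\ge1,\quad p_j\in[p',p].$$
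Write $[g]=\operatorname{Im}g/\operatorname{Im}z$. Direct calculation shows that
$$\Big[\frac{z-p}{z-p_j}\Big]=\frac{p-p_j}{|z-p_j|^2}\ge0,\qquad\Big[\frac{(z-p)(z-p')}{z-p_j}\Big]=1+\frac{(p-p_j)(p_j-p')}{|z-p_j|^2}\ge1.$$
With $U(z)=k(z-p)/c(z)$, it follows that
$$k\,[(z-p)\,v^*Wv]\ge F_1:=[U],\qquad k\,[(z-p)(z-p')\,v^*Wv]\ge F_2:=k+[(z-p')U].$$
If either $F_1$ or $F_2$ is positive, then $|v^*Wv|$ is bounded below independently of $v$, $A$ and $B$, as required. We show that one of them always is.

The partial fraction expansion of $U$ is
$$U=z+\text{const}+\frac{\nu p}{z_0z}+\frac b{z-z_0},\qquad b=\frac{\eta^3\theta(\gamma-\theta)(\theta+\ell)}{z_0}>0.$$
On the circle, put $D=|z-z_0|^2=\varrho^2+z_0^2-2z_0\operatorname{Re}z$. Its minimum is $D_-=\eta^2(\theta-r)^2$, attained at $z=\varrho$. Then
$$F_1=\sigma-\frac bD,\qquad F_2=\text{const}-\frac D{z_0}-\frac{b\,\eta(L-\theta)}D,\qquad\sigma=1-\frac{\nu p}{z_0\varrho^2}.$$
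We have $\sigma/\eta\to\gamma-\theta-\ell>0$. Thus $F_1>0$ whenever $D>D_+:=b/\sigma$, and $D_+=O(\eta^2)$.

The function $F_2$ is concave in $D$, so it remains to check its sign at $D_-$ and $D_+$. Writing $z=1+\eta s$,
$$(z-p')U=\eta^3\,\frac{s(s+\gamma)(s-\ell)(s+L)}{(1+\eta s)(s+\theta)}.$$
As $z\to\varrho$, the quantity $[(z-p')U]$ tends to the $z$-derivative of this function at $s=-r$. Consequently,
$$\frac{F_2(D_-)}{\eta^2}\to(1+\varepsilon)^2\gamma^2-\frac{\gamma\ell L}\theta=\big((1+\varepsilon)^2-1\big)\gamma^2>0.$$
By the last identity in (15),
$$F_2(D_+)-F_2(D_-)=(D_+-D_-)\Big(\frac{\sigma\eta(L-\theta)}{D_-}-\frac1{z_0}\Big)=o(\eta^2).$$
So $F_2$ is positive at both endpoints, and hence whenever $D_-\le D\le D_+$.

**Uniformity on the circle.** The map $z\mapsto H(z)$ is Lipschitz on the circle, uniformly in $(A,B)$. Each pointwise bound therefore extends to a neighborhood. By compactness, $\|H(z)^{-1}\|\le C_1$ on the whole circle, with $C_1$ independent of the problem and its dimension.

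**Location of the eigenvalues.** For fixed $B$, the admissible Hessians form a convex set, and none produces an eigenvalue on the circle. It is therefore enough to locate the eigenvalues for one of them.

Take $A$ equal to $\alpha I$ on $\ker B$ and to $\theta I$ on its orthogonal complement. The characteristic polynomial splits into factors
$$z-1+\eta\alpha,\qquad z-z_0,\qquad z^2-(1+\nu-k\lambda)z+\nu,$$
where $\lambda\in[1,\chi^2]$ ranges over the eigenvalues of $BB^\top$. Since $(1-\sqrt\nu)^2<k\le k\chi^2<(1+\sqrt\nu)^2$, the quadratic factors have roots of modulus $\sqrt\nu<\varrho$. The other roots also lie in $|z|<\varrho$. Hence the same holds for every admissible $A$.

**Conclusion.** The iteration has a fixed point with primal component $x^*$. So $X(z)=\sum_t(x_t-x^*)z^{-t}$ converges for $|z|\ge\varrho$. On the circle,
$$X(z)=H(z)^{-1}\Big(z(x_0-x^*)-\frac{\eta z}{z-1}\nabla f(x^*)\Big).$$
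Cauchy's estimate gives $\|x_t-x^*\|\le C_2\varrho^tR_0$, with $C_2$ independent of the problem. Therefore
$$N^{\nu\rm PI}_{\rm quad}\le\frac1{\eta r}=\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{\chi\,(\ell+\sqrt{\ell L})}{2\alpha}.$$
Since $\varepsilon$ was arbitrary, the theorem follows. $\blacksquare$
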